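# Agnostic Active Learning of Log-Concave Classes under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning when the classes that matter at test time may be very rare in the unlabeled pool. Our starting point is an assumption that label shift preserves: each class is log-concave, and any two classes are separated by a hyperplane. For any number of classes and any class proportions, we give a polynomial-time learner with error $O(\eta)$ when an adversary replaces an $\eta$ fraction of the sample. The constant is absolute. This gives error $O(\mathrm{opt})+\epsilon$ for agnostic learning of halfspaces and multiclass linear classifiers, with arbitrary intercepts, under every log-concave feature distribution. We then use this learner to remove the bias caused by proxy labels. Given a log-concave pool and a small label-shifted warm start, our active learner uses a number of labels that is polylogarithmic in $1/\epsilon$ and in the magnitude of the shift.

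## 1 Introduction

**Label Shift** A class can be rare where data are collected and common where a classifier is used. A defect may appear in one of a hundred thousand images from a production line, and in half of the images from the returns desk. If each class looks the same in both places, the two distributions differ by a label shift.

**Active Learning under Label Shift** Zhao et al. (2021) asked how to spend label queries in this situation. Their algorithm, MALLS, subsamples the pool to a *medial distribution* using the predictions of a blackbox classifier, called proxy labels. It corrects the remaining shift with importance weights. The guarantees cover general hypothesis classes, but they carry three costs. The error bound has a bias term, proportional to the error of the blackbox, that does not vanish with more data. The label bound grows polynomially with the shift and has a term linear in the length of the stream. The algorithm also needs an empirical risk minimization oracle.

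**Rare Classes & Proxy Labels** Wrong proxy labels are a form of adversarial noise. A learner that turns noise $\eta$ into error $O(\eta)$ could therefore shrink their bias from one round to the next. Efficient learners of this kind are known for Gaussian features. They are also known for log-concave features when the decision boundary passes through the mean, which forces both classes to have probability at least $1/e$. Neither assumption survives a change of class proportions.

We ask whether an efficient learner can have both constant-factor noise tolerance and exponential label savings when classes are arbitrarily rare. We show that it can, by working with log-concavity *class by class*. This property is preserved when class proportions change. It is also preserved by the weights of logistic boosting, so every round of boosting faces a problem as easy as the first.

**Our contributions**:

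1. A polynomial-time learner for $k$ separated log-concave classes with error $O(\eta)$ under adversarial corruption (Theorem 1). The constant does not depend on $k$, the dimension, or the class proportions.
2. Agnostic learning of general halfspaces and multiclass linear classifiers to error $O(\mathrm{opt})+\epsilon$ under any log-concave distribution (Corollary 1). For $k\ge3$ the learner is improper.
3. An active learner for log-concave pools whose label complexity is polylogarithmic in the accuracy and the shift (Theorem 2). For $k\ge3$ it assumes that the noise within each class is small.

To our knowledge, Corollary 1 is new already for two classes. For general $k$, it is new even for Gaussian features.

## 2 Related Works

**Active Learning** Balcan and Long (2013) obtain exponential label savings for origin-centered halfspaces under isotropic log-concave distributions. Awasthi et al. (2017) achieve error $O(\mathrm{opt})+\epsilon$ in that setting in polynomial time.

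General halfspaces behave differently. Diakonikolas et al. (2024) consider a pool of $m$ Gaussian points and a minority class of mass $p$. They show that error below $p/2$ requires $\tilde\Omega(d/(p\log m))$ label queries. They avoid this bound, for Gaussian features, by using membership queries at synthetic points, and they note that a few minority examples then remove the cost of finding the rare class. Our learner queries only pool points. Like Dasgupta et al. (2007), it labels the remaining points itself. Like Zhang and Chaudhuri (2014), it tolerates a few errors outside the query region.

**Learning with Adversarial Noise** For general halfspaces, efficient constant-factor learners are known under the Gaussian distribution (Diakonikolas et al., 2018, 2022). Under log-concave distributions, Kalai et al. (2008) reach $\mathrm{opt}+\epsilon$, in time that is polynomial only for fixed $\epsilon$. For $k$-class linear classifiers with Gaussian features, Diakonikolas et al. (2026) use pairwise halfspaces, as we do, and obtain error $\tilde O(k^{3/2}\sqrt{\mathrm{opt}})+\epsilon$. Their bounds are linear in $\mathrm{opt}$ for $k=3$ or under a geometric regularity condition. Talwar (2020) treats mixtures of log-concave distributions under a margin assumption.

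The closest method is that of Klivans et al. (2009), who combine smooth boosting with outlier removal. Their weak learner loses its advantage as the error falls, and they obtain error about $\eta^{1/3}$. Ours keeps a constant advantage. We also use logistic boosting (Friedman et al., 2000) and the covariance filter of Diakonikolas et al. (2016).

**Distribution Shift** Standard corrections for label shift estimate the ratio of class proportions and then reweight (Saerens et al., 2002; Lipton et al., 2018; Azizzadenesheli et al., 2019). Zhao et al. (2021) combine this with active learning and introduce medial distributions. Our distributional assumptions are stronger than theirs. In exchange, our active learner needs no blackbox, no estimate of the shift, and no optimization oracle.

## 3 Preliminaries

**Active Learning under Label Shift** Examples are pairs $(x,y)\in\mathbb R^d\times[k]$. The learner draws unlabeled points from $P_{\rm ulb}$ and may query their labels. It also has a labeled warm start drawn from $P_{\rm warm}$, and it is evaluated on $P_{\rm test}$. The three distributions share the law of $X$ given $Y$, and their class proportions are arbitrary. Write $\mathrm{err}_P(h)=P(h(X)\ne Y)$ and $r_y=P_{\rm test}(y)/P_{\rm ulb}(y)$. Then

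$$\mathrm{err}_{\rm test}(h)\le\|r\|_\infty\,\mathrm{err}_{\rm ulb}(h).\tag{1}$$

Running times count operations on real numbers.

**Log-Concave Classes** Log-concave feature distributions are assumed to have densities. We call a distribution $P$ on examples *clean* if its classes of positive probability satisfy two conditions:

1. Each class-conditional distribution $P_y$ is log-concave.
2. For $i\ne j$, some nonconstant affine function is nonnegative $P_i$-almost surely and nonpositive $P_j$-almost surely.

We assume no margin and no relation between the covariances. Reweighting the classes of a clean distribution leaves it clean.

A classifier is *convex* if all its decision regions are convex. Every linear classifier $\arg\max_y(w_y\cdot x+b_y)$, with ties broken by index, is convex. If $X$ is log-concave and $h^*$ is convex, then the law of $(X,h^*(X))$ is clean.

We use three facts.

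**(F1)** Products, marginals and affine images preserve log-concavity (Prékopa, 1973). In particular, if $\mu$ is log-concave and $A\subseteq\mathbb R^d\times\mathbb R$ is convex, then $s\mapsto\mu\{x:(x,s)\in A\}$ is log-concave.

**(F2)** There is an absolute constant $C_B$ such that every real log-concave variable $T$ with $\mathbb E|T|\le1$ has $\mathbb Ee^{|T|/C_B}\le2$ (Borell, 1974). Consequently, every real log-concave $T$ has $\mathbb E|T|\ge\kappa(\mathbb ET^2)^{1/2}$ for an absolute constant $\kappa>0$.

**(F3)** If $X$ is log-concave with mean zero and identity covariance, then $\mathrm{Var}(X^\top BX)\le8\|B\|_F^2$ for every symmetric $B$.

Fact (F3) is due to Letwin (2026) and extends the thin-shell theorem of Klartag and Lehec (2025). Because it is recent, Section 7.4 reproduces the argument from published results.

**Pairwise Classifiers** Our hypotheses are families $f$ of affine functions $f_{ij}=-f_{ji}$, for $i\ne j$. The regions

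$$R_y=\{x:f_{yj}(x)>0\text{ for all }j\ne y\}$$

are convex and disjoint. The classifier $h_f$ predicts $y$ on $R_y$ and class 1 elsewhere. For $k=2$ it is a halfspace.

## 4 Medial Distribution

In this section all labels are available. We build the classifier from a sequence of reweighted distributions, each of which is again clean.

**Weights That Preserve Log-Concavity** Define

$$\ell_f(x,y)=\log\Big(1+\sum_{j\ne y}e^{-f_{yj}(x)}\Big),\qquad \omega_{yj}(x)=e^{-f_{yj}(x)-\ell_f(x,y)}.$$

For $i<j$, let $W_{ij}(x,y)$ equal $\omega_{ij}(x)$ if $y=i$, equal $\omega_{ji}(x)$ if $y=j$, and vanish otherwise. Since $\ell_f$ is convex in $x$, each $\omega_{yj}$ is log-concave. So if $P$ is clean, the normalized measure $W_{ij}P$ is a clean two-class distribution. Moreover,

$$\tfrac12\mathbf 1\{x\notin R_y\}\le\sum_{i<j}W_{ij}(x,y)\le1.\tag{2}$$

On a clean two-class distribution, a simple step lowers the loss by a constant fraction of the pair's weight. If the two classes have very different weights, we move the intercept. Otherwise we take a least-squares step, which needs only first and second moments. These can be estimated robustly.

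By the upper bound in (2), all pairs together carry no more corrupted weight than the original sample. This is why our constant does not depend on $k$. Some pairs may still be badly corrupted, so we test each step on the sample before taking it. When every step fails the test, the failures point to corrupted examples.

For a set of examples $S$, write $\hat{\mathbb E}_S\phi=\frac1n\sum_{s\in S}\phi(s)$, where $n$ is always the original sample size. The absolute constants $c_1,C_2$ and the step subroutine are specified in Section 7.1.

> **Algorithm 1: Class-wise Boosting (CWB)**
>
> **Input:** a sample $S$ of size $n$ and a noise level $\eta$.
>
> **Initialize** $f=0$. **Repeat:**
>
> 1. Compute $\hat m_{ij}=\hat{\mathbb E}_SW_{ij}$. If $\sum_{i<j}\hat m_{ij}\le C_2\eta$, **output** $f$.
> 2. Call a pair *heavy* if $\hat m_{ij}\ge\eta/k^2$. For each heavy pair, compute an affine step $g_{ij}$ from $S$ weighted by $W_{ij}$. Let $\Delta_{ij}(s)$ be the change in $\ell_f(s)$ if $g_{ij}$ is added to $f_{ij}$ and subtracted from $f_{ji}$.
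> 3. If some heavy pair has $\hat{\mathbb E}_S\Delta_{ij}\le-c_1\hat m_{ij}/4$, take one such step.
> 4. Otherwise draw a heavy pair with probability proportional to $\hat m_{ij}$. Delete one example from $S$, drawn with probability proportional to $\Delta_{ij}(s)_+$ (any example, if these all vanish).

**Theorem 1.** *There are an absolute constant $C_0\ge1$ and a polynomial $N_0=\mathrm{poly}(d,k,\log\frac2{\eta\delta})$ with the following property. Let $P$ be clean, let $\eta,\delta\in(0,1)$, and let $n\ge N_0/\eta$. Draw $n$ examples from $P$, and let an adversary inspect them and replace any $\eta n$ of them. Then Algorithm 1 runs in time $\mathrm{poly}(n,d,k)$ and, with probability at least $1-\delta$,*

$$\mathrm{err}_P(h_f)\le P(X\notin R_Y)\le C_0\eta.$$

Error of order $\eta$ is unavoidable, already for thresholds on the line. The adversary may change features as well as labels. Changing only labels gives agnostic learning.

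**Corollary 1.** *Let $X$ have an unknown log-concave distribution and let $Y\in[k]$ be arbitrary. Let $\mathrm{opt}$ be the infimum of the error over convex classifiers. In time $\mathrm{poly}(d,k,1/\epsilon,\log\frac1\delta)$ one can find, with probability $1-\delta$, a pairwise classifier with error at most $C\cdot\mathrm{opt}+\epsilon$. The constant $C$ is absolute.*

**Choice of Medial Distribution** Since Theorem 1 allows any class proportions, we are free to choose them.

**Corollary 2.** *Suppose we can sample class-conditional distributions $\tilde P_y$ with $\mathrm{TV}(\tilde P_y,P_y)\le\eta_y$, where $P_1,\dots,P_k$ are the classes of a clean distribution and the $\eta_y>0$ are known. For any medial class proportions $\pi$, Algorithm 1 yields with probability $1-\delta$ a classifier $h$ with*

$$\sum_y\pi_y\tilde P_y(h\ne y)\le C\sum_y\pi_y\eta_y.$$

*In particular, $\pi_y\propto1/\eta_y$ gives $\tilde P_y(h\ne y)\le Ck\eta_y$ for every $y$. The running time is $\mathrm{poly}(d,k,1/\min_y\eta_y,\log\frac1\delta)$.*

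With this last choice, one classifier has error at most $Ck\sum_yq_y\eta_y$ for every vector $q$ of test proportions. When the noise bounds are equal, this choice is the uniform medial distribution recommended by Zhao et al. (2021).

## 5 Streaming CWB

We now assume that the pool has a log-concave feature distribution $\mu$. Its classes may be arbitrarily rare.

**Proposed Algorithm** The algorithm halves an error level $\lambda$ in each round. It queries points in a thin layer around each decision region and gives proxy labels to the rest. The layers are wide enough that the remaining proxy errors are a small fraction of $\lambda$, and Theorem 1 absorbs them.

The warm start adds mass $L\lambda$ to every class, where $L$ is a parameter. The medial distribution thus starts near uniform and approaches the pool's class proportions as $\lambda$ falls. The algorithm does not need to know those proportions.

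> **Algorithm 2: Streaming CWB**
>
> **Parameters:** $K=8C_0$, $t=\lceil\log_2(Kk^2)\rceil$, $L=24Kk^2t$.
>
> **Initialize** the query region $U=\mathbb R^d$.
>
> **For** $\lambda=1,\frac12,\frac14,\dots$, down to the first value at most $\epsilon$:
>
> 1. **Sample.** Let $Z=1+kL\lambda$ and generate training examples independently as follows. For each $y$, with probability $L\lambda/Z$, take an unused warm start example of class $y$. With probability $1/Z$, draw a pool point $x$. Query its label if $x\in U$, and otherwise label it $h_f(x)$.
> 2. **Learn.** Run Algorithm 1 with noise level $\lambda/(C_0Z)$ on as many examples as Theorem 1 requires. Call the result $f$.
> 3. **Dilate.** Using unlabeled points, mark each class *large* or *small*, so that large classes have $\mu(R_y)\ge6kt\lambda$ and small classes have $\mu(R_y)\le12kt\lambda$. For small $y$, set $O_y=R_y$. For large $y$ and each nonconstant $f_{yj}$, find $b_{yj}>0$ with $\mu(R_y\cap\{f_{yj}\le b_{yj}\})\in[2\lambda,3\lambda]$, and set $O_y=\{f_{yj}>-tb_{yj}\text{ for all such }j\}$.
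> 4. **Update** $U=\big(\bigcup_yR_y\big)^c\cup\bigcup_y(O_y\setminus R_y)$.
>
> **Output** the winner of a tournament (Section 7.3) among the classifiers of all rounds and the constant classifiers.

The loop stops early if a round exceeds the budget given in Section 7.3.

**Theoretical Analysis** Fix a convex classifier $h^*$ and let $\eta=\mathrm{err}_{\rm ulb}(h^*)$. Let $\eta_y$ be the total variation distance between the law of $X$ given $Y=y$ and the law of $X$ given $h^*(X)=y$, both under $P_{\rm ulb}$. Set $\eta_y=1$ if $h^*(X)=y$ has probability zero. The learner knows none of these quantities.

**Theorem 2.** *There are absolute constants $c,C>0$ and a polynomial $N=\mathrm{poly}(d,k,\log\frac2{\epsilon\delta})$ with the following property. Suppose the pool has log-concave features and the warm start has at least $N$ examples of each class. If $k\ge3$, suppose also that*

$$\sum_y\eta_y\le\frac{c}{k^2\log k}.\tag{3}$$

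*Then Algorithm 2, run with accuracy $\epsilon/C$, draws at most $N/\epsilon$ pool points, makes at most $N$ queries, and runs in time $\mathrm{poly}(N/\epsilon)$. With probability at least $1-\delta$, its output satisfies*

$$\mathrm{err}_{\rm ulb}(h)\le C\eta+\epsilon.$$

*Consequently, for every $\Lambda\ge1$, a total of $\mathrm{poly}(d,k,\log\frac{2\Lambda}{\epsilon\delta})$ labels gives*

$$\mathrm{err}_{\rm test}(h)\le C\|r\|_\infty\eta+\epsilon$$

*simultaneously for all test distributions with $\|r\|_\infty\le\Lambda$.*

The bound has no term for the bias of proxy labels, and $N$ does not depend on the class proportions of the pool. Both kinds of labeled data are needed. Without the warm start, the lower bound of Diakonikolas et al. (2024) applies. Without queries, even noiseless thresholds require $\Omega(1/\epsilon)$ labels.

The term $\|r\|_\infty\eta$ cannot be improved in general. Take a minority class of mass $p\le1/4$, and relabel each majority point as minority with probability $\eta_0\le p/2$. Then $\eta=(1-p)\eta_0$, and the Bayes error under uniform test proportions is exactly $\|r\|_\infty\eta$.

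## 6 Conclusion

Class-wise log-concavity survives both label shift and logistic reweighting. This gives a constant-factor robust learner for any number of classes. That learner in turn lets an active learner use proxy labels without lasting bias, at a label cost polylogarithmic in the shift.

Several limitations remain. The polynomials and constants are large, and we have not tried to optimize them. For $k\ge3$, the output is pairwise rather than linear, and Theorem 2 needs condition (3). Finally, Theorem 2 uses log-concavity of the whole pool. We do not know whether log-concavity of each class suffices there.

## References

Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Awasthi, P., Balcan, M.-F., and Long, P. (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM*.

Azizzadenesheli, K., Liu, A., Yang, F., and Anandkumar, A. (2019). Regularized learning for domain adaptation under label shifts. *ICLR*.

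Balcan, M.-F. and Long, P. (2013). Active and passive learning of linear separators under log-concave distributions. *COLT*.

Barthe, F. and Klartag, B. (2020). Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.*

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.*

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*

Dasgupta, S., Hsu, D., and Monteleoni, C. (2007). A general agnostic active learning algorithm. *NeurIPS*.

Diakonikolas, I., Iakovidis, G., and Ma, M. (2026). Polynomial-time robust multiclass linear classification under Gaussian marginals. Preprint.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

Diakonikolas, I., Kane, D., and Ma, M. (2024). Active learning of general halfspaces: label queries vs membership queries. *NeurIPS*. arXiv:2501.00508.

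Diakonikolas, I., Kane, D., and Stewart, A. (2018). Learning geometric concepts with nasty noise. *STOC*.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2022). Learning general halfspaces with adversarial label noise via online gradient descent. *ICML*.

Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.*

Friedman, J., Hastie, T., and Tibshirani, R. (2000). Additive logistic regression: a statistical view of boosting. *Ann. Statist.*

Kalai, A., Klivans, A., Mansour, Y., and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM J. Comput.*

Klartag, B. (2014). Logarithmically-concave moment measures I. *Geometric Aspects of Functional Analysis*.

Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling. Preprint.

Klivans, A., Long, P., and Servedio, R. (2009). Learning halfspaces with malicious noise. *JMLR*.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. Preprint.

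Li, Y., Long, P., and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*

Lipton, Z., Wang, Y.-X., and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. *ICML*.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*.

Price, E. and Zhou, Y. (2023). A competitive algorithm for agnostic active learning. *NeurIPS*.

Saerens, M., Latinne, P., and Decaestecker, C. (2002). Adjusting the outputs of a classifier to new a priori probabilities. *Neural Computation*.

Talwar, K. (2020). On the error resistance of hinge-loss minimization. *NeurIPS*.

Zhang, C. and Chaudhuri, K. (2014). Beyond disagreement-based agnostic active learning. *NeurIPS*.

Zhao, E., Liu, A., Anandkumar, A., and Yue, Y. (2021). Active learning under label shift. *AISTATS*. arXiv:2007.08479.

# Supplementary Materials

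## 7 Proofs

Constants hidden in $O(\cdot)$ are absolute. We write $|a|$ for the total mass of a measure $a$.

### 7.1 Proof of Theorem 1

Call a distribution $\hat Q$ *$\gamma$-accurate* for $Q$ if

$$|\mathbb E_{\hat Q}g^2-\mathbb E_Qg^2|\le\gamma\,\mathbb E_Qg^2\quad\text{for every affine }g.$$

In that case the symmetric form $(g,g')\mapsto\mathbb E_{\hat Q}gg'-\mathbb E_Qgg'$ has operator norm at most $\gamma$ on the affine functions in $L^2(Q)$. Taking $g'=1$ gives $|\mathbb E_{\hat Q}g-\mathbb E_Qg|\le\gamma(\mathbb E_Qg^2)^{1/2}$.

**The step.** The input is a weighted sample from two classes, called $+$ and $-$. For the pair $i<j$, class $i$ is $+$. Let $\hat w$ be the fraction of the weight in class $+$.

If $\hat w>2/3$, return $g=1/10$. If $\hat w<1/3$, return $g=-1/10$. Otherwise apply the filter below to the normalized weighted sample of each class, obtaining $\hat Q_\pm$. Let $g_0$ be the affine function that maximizes

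$$\hat a(g)=\hat w\,\mathbb E_{\hat Q_+}g-(1-\hat w)\mathbb E_{\hat Q_-}g\quad\text{subject to}\quad\mathbb E_{\hat Q_+}g^2+\mathbb E_{\hat Q_-}g^2\le\tfrac14.$$

This amounts to solving a linear system. Return $g=\theta g_0$. If the filter fails, return $g=0$.

**Lemma 1.** *There are absolute constants $\theta,\gamma,c_1\in(0,1/15)$ with the following property. Let $Q_\pm$ be the classes of a clean distribution with weights $w$ and $1-w$. Suppose $|\hat w-w|\le\gamma$. If $\hat w\in[1/3,2/3]$, suppose also that $\hat Q_\pm$ is $\gamma$-accurate for $Q_\pm$. Then*

$$w\,\mathbb E_{Q_+}e^{-g}+(1-w)\mathbb E_{Q_-}e^{g}\le1-c_1,\qquad\mathbb E_{Q_\pm}e^{|g|}\le2.$$

*Proof.* If $\hat w>2/3$, then $w>0.6$, and the first expression is at most $0.6e^{-0.1}+0.4e^{0.1}<0.99$. The second bound is immediate. The case $\hat w<1/3$ is symmetric.

Otherwise $w\in[1/4,3/4]$. For affine $u$, put

$$\|u\|^2=\mathbb E_{Q_+}u^2+\mathbb E_{Q_-}u^2,\qquad a(u)=w\,\mathbb E_{Q_+}u-(1-w)\mathbb E_{Q_-}u.$$

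Accuracy gives $|\hat a(u)-a(u)|\le3\gamma\|u\|$ and $\|g_0\|\le1$.

Let $f^*$ separate the two classes, scaled so that $\|f^*\|=1/4$. It is feasible for the maximization. By (F2),

$$a(f^*)\ge\tfrac14\big(\mathbb E_{Q_+}|f^*|+\mathbb E_{Q_-}|f^*|\big)\ge\kappa/16.$$

Hence $a(g_0)\ge\kappa/16-6\gamma\ge\kappa/32$ for small enough $\gamma$.

For $\theta\le1/(2C_B)$, (F2) gives $\mathbb E_{Q_\pm}e^{\theta|g_0|}\le2$ and $\mathbb E_{Q_\pm}g_0^2e^{\theta|g_0|}=O(1)$. Since $e^{-s}\le1-s+s^2e^{|s|}/2$, the first expression is at most $1-\theta\kappa/32+O(\theta^2)$. Choose $\theta$ small enough. ∎

**The filter.** The input is a finitely supported distribution $\tilde Q$. Write $z=(x,1)$ and start from the measure $a=\tilde Q$. Repeat the following.

1. Let $\Sigma=\int zz^\top da$. If $\Sigma$ is singular, fail.
2. Among polynomials $p=z^\top Bz$ with $B$ symmetric and $\|\Sigma^{1/2}B\Sigma^{1/2}\|_F=1$, maximize $V=\int(p-\bar p)^2da$, where $\bar p=\int p\,da/|a|$. This is an eigenvalue problem.
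3. If $V\le2000$, output $a/|a|$. Otherwise multiply $a$ by $1-(p-\bar p)^2/\max_{\operatorname{supp}a}(p-\bar p)^2$.

Every pass that does not stop removes a support point, so the filter runs in polynomial time. Let $\mathcal A$ be the family of intersections of two sets of the form $\{p\ge0\}$, where $p$ is a polynomial of degree at most four.

**Lemma 2.** *For every $\gamma\in(0,1)$ there is $\alpha>0$, depending only on $\gamma$, with the following property. Let $Q$ be log-concave. Suppose a finitely supported distribution $Q'$ satisfies*

$$\sup_{A\in\mathcal A}|Q'(A)-Q(A)|\le\alpha^3/d^2,\qquad\mathrm{TV}(\tilde Q,Q')\le\alpha.$$

*Then the filter, run on $\tilde Q$, outputs a distribution that is $\gamma$-accurate for $Q$.*

*Proof.* The filter and the hypotheses are affine invariant, so assume $\mathbb E_Qzz^\top=I$. Throughout, $\alpha\le1/100$ is sufficiently small.

Write $z^\top Bz=x^\top B'x+2b\cdot x+\text{const}$. By (F3),

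$$\mathrm{Var}_Q(z^\top Bz)\le(\sqrt8\|B'\|_F+2\|b\|)^2\le10\|B\|_F^2.$$

Let $\Omega=\{\|z\|^2\le2d/\alpha\}$, so that $Q(\Omega)\ge1-\alpha$. Let $G$ be the restriction of $Q'$ to $\Omega$, so that $|G|\ge1-2\alpha$. On $\Omega$ we have $(z^\top Bz-\operatorname{tr}B)^2\le16d^2\|B\|_F^2/\alpha^2$. Integrating the discrepancy bound over level sets gives

$$\int(z^\top Bz-\operatorname{tr}B)^2dG\le11\|B\|_F^2.\tag{4}$$

Let $g$ be affine with $\mathbb E_Qg^2=1$. Then $\mathbb E_Qg^4\le11$ and $\int g^4dG\le24$. The same level-set argument gives $\int g^2dG=\int_\Omega g^2dQ\pm2\alpha^2$. Cauchy–Schwarz now shows that

$$\int g^2dG'=1\pm O(\sqrt\alpha)\quad\text{whenever }0\le G'\le G\text{ and }|G'|\ge1-6\alpha.\tag{5}$$

Split $\tilde Q$ into a good part $\min(\tilde Q,G)$ and a bad part of mass at most $3\alpha$. Apply the filter's multipliers to both parts, and write $a=G_a+E_a$. We claim that every pass removes at least as much bad mass as good mass.

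Suppose this has held so far. Then $|G_a|\ge1-6\alpha$, so (5) gives $\Sigma\succeq I/2$. Thus the filter does not fail, and $\|B\|_F\le2$. From $\int(p-\bar p)\,da=0$, inequality (4) and Cauchy–Schwarz, we get

$$|G_a|\,|\operatorname{tr}B-\bar p|\le\sqrt{44}+\sqrt{3\alpha V}.$$

Therefore

$$\int(p-\bar p)^2dG_a\le88+2|G_a|(\operatorname{tr}B-\bar p)^2\le440+24\alpha V.$$

This is less than $V/2$ when $V>2000$, which proves the claim.

When the filter stops, every affine $g$ satisfies $\int g^4da\le2002(\int g^2da)^2$. Hence $\int g^2dE_a\le O(\sqrt\alpha)\int g^2da$. Together with (5), this shows that the output is $O(\sqrt\alpha)$-accurate. ∎

Next we record two properties of the uncorrupted sample $S^*$. Fix $\gamma$ from Lemma 1 and then $\alpha$ from Lemma 2. Let $\beta\le1/2$ be an absolute constant, to be chosen in Lemma 4. Set

$$\xi=\beta/d^2,\qquad\tau=\eta/k^2,\qquad D=2\log(2^d\cdot3n/\delta),\qquad M=D+2d+4.$$

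**Lemma 3.** *If $n\ge N_0/\eta$ for a suitable polynomial $N_0$, then with probability at least $1-2\delta/3$ the following hold for all $f$, all $i\ne j$ and all affine $g$.*

*(a) For every $A\in\mathcal A$, the function $\phi(x,y)=\mathbf 1\{y=i,\ x\in A\}\min\{\omega_{ij}(x)e^{g(x)},M\}$ satisfies*

$$|\hat{\mathbb E}_{S^*}\phi-\mathbb E_P\phi|\le\xi(\mathbb E_P\phi+\tau).$$

*(b) If the distribution $Q\propto\omega_{ij}P_i$ has $\mathbb E_Qe^{|g|}\le2$, then every $(x,i)\in S^*$ satisfies $\log(1+\omega_{ij}(x)e^{g(x)})\le M-1$.*

*Proof.* (a) The condition $\phi(x,y)>s$ can be decided from $\mathrm{poly}(d,k)$ real parameters, using $\mathrm{poly}(d,k)$ arithmetic operations, exponentials and comparisons. Such a class has pseudo-dimension $v=\mathrm{poly}(d,k)$ (Anthony and Bartlett, 1999, Theorem 8.14).

For a $[0,1]$-valued class of pseudo-dimension $v$, a sample of size $O\big(\xi^{-2}\nu^{-1}(v\log\frac1\nu+\log\frac3\delta)\big)$ ensures $|\hat{\mathbb E}\phi-\mathbb E\phi|\le\xi(\mathbb E\phi+\nu)$ for all $\phi$, with probability $1-\delta/3$ (Li et al., 2001). Apply this to $\phi/M$ with $\nu=\tau/M$. Since $M$ grows only logarithmically in $n$, a polynomial $N_0$ suffices.

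(b) For any log-concave function $F$ and any point $x$,

$$\int F=2^{-d}\int F\Big(\frac{x+x'}2\Big)dx'\ge2^{-d}\sqrt{F(x)}\int\sqrt F.\tag{6}$$

Let $\rho$ be the density of $P_i$. Taking $F=\rho$ gives $\|\rho\|_\infty^{1/2}\int\sqrt\rho\le2^d$. Hence

$$P_i\big(\rho(X)<e^{-D}\|\rho\|_\infty\big)\le2^de^{-D/2}=\delta/(3n).$$

So with probability $1-\delta/3$, every sample point satisfies $\rho(x)\ge e^{-D}\|\rho\|_\infty$ for the density $\rho$ of its own class.

Apply (6) at such a point with $F=u\rho$, where $u=\omega_{ij}e^g$. Since $\omega_{ij}\le1$, we have $\sqrt F\ge\omega_{ij}e^{g/2}\rho/\|\rho\|_\infty^{1/2}$. Dividing by $\int\omega_{ij}\rho$ gives

$$\mathbb E_Qe^g\ge2^{-d}e^{-D/2}\sqrt{u(x)}\;\mathbb E_Qe^{g/2}.$$

The left side is at most 2, and $\mathbb E_Qe^{g/2}\ge1/\mathbb E_Qe^{-g/2}\ge1/\sqrt2$. Thus $u(x)\le8\cdot4^de^D$, which gives the claim. ∎

From now on assume that the conclusions of Lemma 3 hold. Examples are distinguished by their identity in the sample, and those inserted by the adversary are called *corrupted*. At any point in the run, call a pair *reliable* if it is heavy and

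$$\hat{\mathbb E}_{S\triangle S^*}W_{ij}\le\beta\,\hat m_{ij}.$$

The symmetric difference includes the uncorrupted examples that the algorithm has deleted.

**Lemma 4.** *For a small enough absolute constant $\beta$, the following holds. If a reliable pair fails the test in step 3, then corrupted examples contribute at least a $c_1/5$ fraction of $\sum_{s\in S}\Delta_{ij}(s)_+$, and this sum is positive.*

*Proof.* Drop the subscripts $ij$ from $W,\hat m,g,\Delta$, and put $m=\mathbb E_PW$. Reliability, Lemma 3(a) and $\hat m\ge\tau$ show that the empirical weight of each of the two classes is within $O(\beta)\hat m$ of its weight under $P$. In particular, $m=(1\pm O(\beta))\hat m$.

The distribution $WP/m$ is clean. Its classes are $Q_+\propto\omega_{ij}P_i$ and $Q_-\propto\omega_{ji}P_j$, with weights $w$ and $1-w$, where $|\hat w-w|=O(\beta)$.

Suppose $\hat w\in[1/3,2/3]$. Then both classes have weight at least $m/4$ under $WP$. Let $Q'_\pm$ be the normalized weighted empirical distributions of the two classes in $S^*$. By Lemma 3(a), they differ from $Q_\pm$ by $O(\beta/d^2)$ on every set in $\mathcal A$. By reliability, the inputs to the filter are within total variation $O(\beta)$ of $Q'_\pm$. So Lemma 2 applies for small $\beta$.

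Hence, whatever the value of $\hat w$, the hypotheses of Lemma 1 hold. Define $u=We^{-g}$ on class $i$, $u=We^{g}$ on class $j$, and $u=0$ otherwise. The definition of $\ell_f$ and Lemma 1 give

$$\Delta=\log(1-W+u),\qquad\mathbb E_Pu\le(1-c_1)m.$$

Put $\bar u=\min(u,M)$. By Lemma 3(b), every example in $S^*$ satisfies

$$\Delta\le\min(u-W,\,M-1)\le\bar u-W.$$

Lemma 3(a) gives $\hat{\mathbb E}_{S^*}\bar u\le(1-c_1+O(\beta))\hat m$. Reliability gives $\hat{\mathbb E}_{S\cap S^*}W\ge(1-\beta)\hat m$. For small $\beta$, it follows that

$$\hat{\mathbb E}_{S\cap S^*}\Delta\le-c_1\hat m/2,\qquad\hat{\mathbb E}_{S\cap S^*}\Delta_+\le\hat m.$$

If the test fails, then $\hat{\mathbb E}_S\Delta>-c_1\hat m/4$, so $\hat{\mathbb E}_{S\setminus S^*}\Delta_+\ge c_1\hat m/4$. The corrupted share is therefore at least $(c_1/4)/(1+c_1/4)\ge c_1/5$. ∎

*Proof of Theorem 1.* Set $C_1=40/c_1$ and $C_2=2+2(C_1+2)/\beta$.

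The quantity $\hat{\mathbb E}_S\ell_f$ starts at $\log k$, is nonnegative, and never increases. Each step taken lowers it by at least $c_1\eta/(4k^2)$, and there are at most $n$ deletions. So the algorithm stops in polynomial time on every input.

Suppose at most $C_1\eta n$ deletions have occurred. Then $|S\triangle S^*|\le(C_1+2)\eta n$, and (2) gives

$$\sum_{i<j}\hat{\mathbb E}_{S\triangle S^*}W_{ij}\le(C_1+2)\eta.\tag{7}$$

Pairs that are not heavy have total weight at most $\eta$. Heavy pairs that are not reliable have total weight at most $(C_1+2)\eta/\beta$. Together these amount to at most $C_2\eta/2$.

Whenever step 4 is reached, the total weight exceeds $C_2\eta$, so the drawn pair is reliable with probability at least $1/2$. By Lemma 4, the deleted example is corrupted with conditional probability at least $c_1/10$.

There are at most $\eta n$ corrupted examples. The probability of more than $C_1\eta n$ deletions is therefore at most the probability that a binomial variable with mean at least $4\eta n$ is at most $\eta n$. This is at most $e^{-\eta n}\le\delta/3$.

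Otherwise (7) holds at termination, and the stopping rule gives $\sum_{i<j}\hat{\mathbb E}_{S^*}W_{ij}\le(C_1+C_2+2)\eta$. Summing Lemma 3(a) over ordered pairs and using (2), we obtain

$$P(X\notin R_Y)\le2\sum_{i<j}\mathbb E_PW_{ij}\le4(C_1+C_2+3)\eta.\qquad∎$$

### 7.2 Corollary 1 and Corollary 2 Proofs

For Corollary 1, let $\epsilon'$ be a small constant multiple of $\epsilon$. Fix a convex classifier $h^*$ with error at most $\mathrm{opt}+\epsilon'$. A sample of $(X,Y)$ is a sample of the clean pair $(X,h^*(X))$ with some labels changed.

Run Algorithm 1 for each $\eta\in\{\epsilon',2\epsilon',4\epsilon',\dots\}\cap(0,1)$. Unless the claim is trivial, one of these values lies between $2(\mathrm{opt}+\epsilon')$ and $4(\mathrm{opt}+\epsilon')$. For that value, a Chernoff bound shows that at most $\eta n$ labels are changed with high probability. By Theorem 1, that run has error at most $(C_0+1)\eta$. Select the best run on a fresh validation sample.

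For Corollary 2, draw $y$ from $\pi$ and then $x$ from $\tilde P_y$. This example can be coupled to a clean one so that the two differ with probability at most $\bar\eta=\sum_y\pi_y\eta_y$. We may assume $2\bar\eta<1$. A Chernoff bound and Theorem 1 at noise level $2\bar\eta$ give error at most $(2C_0+1)\bar\eta$. If $\pi_y\propto1/\eta_y$, then $\bar\eta=k\pi_y\eta_y$ for every $y$, which gives the per-class bound. ∎

### 7.3 Proof of Theorem 2

First assume (3), with $c$ small enough that $\sum_y\eta_y\le1/(KL)$. Let $p_y=\mu(h^*=y)$, and let $P_y$ be $\mu$ conditioned on $h^*=y$. The invariant after the round at level $\lambda$ is

$$\sum_y(p_y+L\lambda)P_y(R_y^c)\le\lambda.\tag{8}$$

Step 3 needs only probabilities and quantiles of order at least $\lambda$, up to constant factors. Mark $y$ large if the empirical mass of $R_y$ is at least $9kt\lambda$, and take $b_{yj}$ at empirical mass $2.5\lambda$. By Chernoff bounds, $O(\lambda^{-1}\log(k/\delta'))$ fresh pool points meet its requirements with probability $1-\delta'$. We use $\delta'=\delta/\mathrm{poly}(k,\log\frac2\epsilon)$ for every random event below and take a union bound.

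**Lemma 5.** *Suppose (8) holds and step 3 meets its requirements. Then*

$$\mu(U)\le7k^2t\lambda,\qquad\mu\{x\notin U:h_f(x)\ne h^*(x)\}\le\lambda/K.$$

*Proof.* By (8), we have $\sum_yp_yP_y(R_y^c)\le\lambda$ and $P_y(R_y^c)\le1/L$. We show that every class satisfies

$$\mu(O_y\setminus R_y)\le6kt\lambda,\qquad p_yP_y(O_y^c)\le\lambda/(Kk).\tag{9}$$

If $y$ is small, then $O_y=R_y$ and $p_y\le2\mu(R_y)\le24kt\lambda$. Hence $p_yP_y(O_y^c)\le24kt\lambda/L=\lambda/(Kk)$.

Now let $y$ be large. Any constant $f_{yj}$ is positive and can be ignored. Put $R^s=\{f_{yj}>-sb_{yj}\text{ for all }j\}$, so that $R^0=R_y$ and $R^t=O_y$. By (F1), $s\mapsto\mu(R^s)$ is log-concave. The choice of $b_{yj}$ gives $\mu(R^{-1})\ge(1-a)\mu(R^0)$, where $a=3k\lambda/\mu(R^0)\le1/(2t)$. Therefore

$$\mu(R^t)\le(1-a)^{-t}\mu(R^0)\le(1+2at)\mu(R^0)=\mu(R^0)+6kt\lambda.$$

For the second bound in (9), let $T_j(s)=p_yP_y(f_{yj}\le s)$. This function is log-concave by (F1), and $T_j(0)\le\lambda$. The slab $R_y\cap\{f_{yj}\le b_{yj}\}$ has mass at least $2\lambda$. At most $\lambda$ of this mass has $h^*\ne y$, because such points lie outside the region of their own class. Hence

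$$T_j(b_{yj})\ge T_j(0)+\lambda\ge2T_j(0).$$

Log-concavity now gives $T_j(-tb_{yj})\le2^{-t}\lambda\le\lambda/(Kk^2)$. Summing over $j$ proves (9).

Points outside every $R_y$ have mass at most $\lambda$, so $\mu(U)\le\lambda+6k^2t\lambda$. Finally, suppose $x\notin U$ and $h_f(x)\ne h^*(x)=y$. Then $x\notin R_y$ and $x\notin O_y\setminus R_y$, so $x\notin O_y$. Summing (9) over $y$ completes the proof. ∎

**Lemma 6.** *With high probability, every round with $\lambda\ge K\eta$ establishes (8). Such a round uses at most $N_1$ queries, $N_1$ warm start examples per class, and $N_1/\lambda$ pool points, where $N_1=\mathrm{poly}(d,k,\log\frac2{\epsilon\delta})$.*

*Proof.* We use induction over the rounds. At the start of the round at level $\lambda$, the query region has mass at most $14k^2t\lambda$, and the proxy labels disagree with $h^*$ on mass at most $2\lambda/K$. This is immediate for $\lambda=1$. For later rounds it is Lemma 5 at level $2\lambda$.

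Let $P_{\rm med}$ have classes $P_y$ and proportions $(p_y+L\lambda)/Z$. It is clean. Couple each pool example to $(x,h^*(x))$, and couple each warm start example optimally to a draw from $P_y$. This couples the training examples, independently, to draws from $P_{\rm med}$. Each pair differs with probability at most

$$\frac1Z\Big(\eta+\frac{2\lambda}K+L\lambda\sum_y\eta_y\Big)\le\frac{4\lambda}{KZ}=\frac{\eta'}2,\qquad\text{where }\eta'=\frac\lambda{C_0Z}.$$

With high probability, at most an $\eta'$ fraction of the pairs differ. Theorem 1 then gives $P_{\rm med}(X\notin R_Y)\le\lambda/Z$, which is (8).

The round uses $n=O(N_0Z/\lambda)$ examples. Since $Z\le1+kL$ and $\lambda=\Omega(\epsilon)$, we have $N_0=\mathrm{poly}(d,k,\log\frac2{\epsilon\delta})$. In expectation, the round draws $O(N_0/\lambda)$ pool points, makes $O(k^2tN_0)$ queries, and uses $O(LN_0)$ warm start examples of each class. Chernoff bounds finish the proof. ∎

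We impose the bounds of Lemma 6 as the budget of every round. The resource bounds then hold also in rounds where the invariant may fail.

If $K\eta>1$, the error bound is trivial. Otherwise, the last round with $\lambda\ge K\eta$ produces a candidate $h_0$ with pool error

$$e_0\le\eta+\max(2K\eta,\epsilon).$$

Now suppose $k=2$ and (3) fails. Conditioning on events $A$ and $B$ gives distributions within total variation $\Pr(A\triangle B)/\Pr(A)$. Taking $A=\{Y=y\}$ and $B=\{h^*(X)=y\}$ gives $\sum_y\eta_y\le2\eta/\min_yP_{\rm ulb}(y)$. So the minority class has mass $O(\eta)$, and a constant classifier serves as $h_0$. In every case, some candidate has error $e_0=O(\eta+\epsilon)$.

**The tournament.** Selecting a candidate by comparisons on disagreement regions is standard (Price and Zhou, 2023; Diakonikolas et al., 2024). Write $\operatorname{dis}(h,h')=\mu(h\ne h')$. Use unlabeled points to compute, for every pair of candidates, an estimate $\widehat{\operatorname{dis}}$ within a factor of two of $\operatorname{dis}+\epsilon$.

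For each pair with $\widehat{\operatorname{dis}}\ge4\epsilon$, query $O(\log\frac1{\delta'})$ random points of the disagreement region, which has mass at least $\epsilon$. A candidate *beats* the other if it is correct on more than half of these points. The *score* of $h$ is the largest $\widehat{\operatorname{dis}}(h,h')$ over the candidates $h'$ that beat it, or zero if there are none. Output a candidate $h$ of least score.

Let $\sigma=4e_0+8\epsilon$. If $\operatorname{dis}(h_0,h')\ge\sigma$, then the pair is compared and $h_0$ is correct on at least three quarters of the disagreement region. With high probability, $h_0$ then beats $h'$ and is not beaten by it. So the score of $h_0$ is at most $2(\sigma+\epsilon)$.

If the output has $\operatorname{dis}(h,h_0)\ge\sigma$, its score is at least $\operatorname{dis}(h,h_0)/2$. Thus $\operatorname{dis}(h,h_0)\le4(\sigma+\epsilon)$ in all cases, and

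$$\mathrm{err}_{\rm ulb}(h)\le17e_0+36\epsilon=O(\eta+\epsilon).$$

There are $O(k+\log\frac2\epsilon)$ candidates, so the tournament also respects the stated resource bounds. Rescaling $\epsilon$ by a constant proves the first claim of Theorem 2. Replacing $\epsilon$ by $\epsilon/\Lambda$ and applying (1) proves the second. ∎

### 7.4 Proof of (F3)

This section follows Letwin (2026) and is included only for completeness.

It suffices to prove the following. If $\mathbf Z$ is centered and log-concave with covariance $\Sigma$, and $J$ is diagonal with entries $\pm1$, then

$$\mathrm{Var}(\mathbf Z^\top J\mathbf Z)\le8\|\Sigma\|_F^2.\tag{10}$$

Indeed, for invertible $B$, diagonalize $B$ and take $\mathbf Z=|B|^{1/2}X$ and $J=\operatorname{sign}B$. Singular $B$ follow by continuity.

Convolving with a small Gaussian, restricting to a large ball and recentering changes the first four moments arbitrarily little. So assume that $\mathbf Z$ has density $e^{-V}$ on a ball, where $V$ is convex and smooth with bounded derivatives of all orders. We use three published results.

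1. There is a smooth convex $\psi$ on $\mathbb R^d$ such that $e^{-\psi}$ is a probability density and $\nabla\psi$ pushes it forward to the law of $\mathbf Z$. Its Hessian $H$ is positive definite and bounded, and $\log\det H=-\psi+V(\nabla\psi)$ (Klartag, 2014).
2. For smooth $u$, $\mathrm{Var}_{e^{-\psi}}(u)\le\int\langle H^{-1}\nabla u,\nabla u\rangle e^{-\psi}$ (Brascamp and Lieb, 1976).
3. If $F$ is a polynomial with $\mathbb E\nabla F(\mathbf Z)=0$, then $\mathrm{Var}\,F(\mathbf Z)\le\sum_i\|\partial_iF\|_{-1}^2$. Here $\|v\|_{-1}$ is the supremum of $\mathbb E\,v(\mathbf Z)u(\mathbf Z)$ over smooth $u$ with $\mathbb E\|\nabla u(\mathbf Z)\|^2\le1$ (Barthe and Klartag, 2020).

Write $\mathbb E_\psi$ for expectation under $e^{-\psi}$, denote derivatives by subscripts, and put $T=\|H\|_F^2$. Integration by parts gives the identity of Fathi (2019):

$$\mathbb E\,\mathbf Z_iu(\mathbf Z)=\mathbb E_\psi\sum_j\psi_{ij}\,u_j(\nabla\psi).$$

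Taking $u$ linear shows that $\mathbb E_\psi H=\Sigma$. Cauchy–Schwarz and the third result give

$$\mathrm{Var}(\mathbf Z^\top J\mathbf Z)\le4\,\mathbb E_\psi T.\tag{11}$$

Consider the operator

$$\mathcal Lu=e^{\psi}\operatorname{div}(e^{-\psi}H^{-1}\nabla u)=\operatorname{tr}(H^{-1}\nabla^2u)-\nabla V(\nabla\psi)\cdot\nabla u.$$

The second form follows by differentiating the determinant equation once. Differentiating it twice gives

$$\mathcal LH=-H+H\,\nabla^2V(\nabla\psi)\,H+\mathcal Q,\qquad\mathcal Q_{ij}=\operatorname{tr}\big(H^{-1}(\partial_iH)H^{-1}(\partial_jH)\big).$$

Let $\Gamma=\sum_{i,j}\langle H^{-1}\nabla\psi_{ij},\nabla\psi_{ij}\rangle$. At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(h_1,\dots,h_d)$. By the symmetry of third derivatives,

$$\operatorname{tr}(H\mathcal Q)-\Gamma=\sum_{i,j,l}\psi_{ijl}^2\,\frac{h_i^2+h_j^2+h_l^2-h_ih_j-h_jh_l-h_lh_i}{3h_ih_jh_l}\ge0.$$

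Since $V$ is convex, it follows that

$$\tfrac12\mathcal LT=\operatorname{tr}(H\,\mathcal LH)+\Gamma\ge2\Gamma-T.\tag{12}$$

To integrate (12), use the compactly supported cutoff $\chi=\zeta(\psi/R)$. Here $\zeta:\mathbb R\to[0,1]$ is smooth, equals 1 on $(-\infty,1]$, and vanishes on $[2,\infty)$. The function $\mathcal L\psi=d-\nabla V(\nabla\psi)\cdot\nabla\psi$ is bounded. With $\Theta(s)=\int_s^\infty|\zeta''|$, integration by parts gives

$$\mathbb E_\psi|\zeta''(\psi/R)|\,\langle H^{-1}\nabla\psi,\nabla\psi\rangle=R\,\mathbb E_\psi\Theta(\psi/R)\,\mathcal L\psi.$$

We have $\mathcal L\chi=R^{-1}\zeta'(\psi/R)\,\mathcal L\psi+R^{-2}\zeta''(\psi/R)\langle H^{-1}\nabla\psi,\nabla\psi\rangle$, so $\mathbb E_\psi|\mathcal L\chi|\to0$ as $R\to\infty$. Since $T$ is bounded, $\mathbb E_\psi\chi\,\mathcal LT=\mathbb E_\psi T\,\mathcal L\chi\to0$. Fatou's lemma and (12) give $2\,\mathbb E_\psi\Gamma\le\mathbb E_\psi T$.

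Finally, apply the second result to each entry of $H$:

$$\mathbb E_\psi T-\|\Sigma\|_F^2\le\mathbb E_\psi\Gamma\le\tfrac12\mathbb E_\psi T.$$

Thus $\mathbb E_\psi T\le2\|\Sigma\|_F^2$, and (11) gives (10). ∎
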